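\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\truncexp}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Optimal time sampling in physics-informed neural networks:
a proof by one comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal time sampling by one comparison}
\institute{}
\maketitle

\begin{abstract}
Physics-informed neural networks (PINN) solve an evolution equation by
minimizing a squared residual averaged over sampled times. For the equation
$u'=\lambda u$ and a finite computational budget, G.~Turinici found the
smallest final error and showed that it is reached only by truncated
exponential sampling of rate $4\lambda/3$. That proof solves two constrained
optimization problems, by the H\"older and Cauchy--Schwarz inequalities, and
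matches their equality cases. We show that the second problem need not be
solved. The whole result follows from one line of scalar inequalities and a
comparison with one explicit residual. The argument applies to every
sampling density, with no positivity or regularity assumption.
\end{abstract}

\section{Introduction and literature review}

A physics-informed neural network \cite{raissi} approximates the solution of
an evolution equation $\partial_t u=\mathcal F(u)$ on $[0,T]$ by a network
$\Ucal_\theta$. Training minimizes the mean square of the residual
$\partial_t\Ucal_\theta-\mathcal F(\Ucal_\theta)$, with times drawn from a
law chosen by the user. Since training stops before the residual vanishes,
this choice affects the error at time $T$.

Several methods give priority to early times. C.L.~Wight and J.~Zhao
\cite{wight} train on successive or growing time windows. S.~Wang,
S.~Sankaran and P.~Perdikaris \cite{wang} keep the weight of an instant
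small until the earlier residuals have been reduced. G.~Turinici
\cite{turinici} introduced a model of the training budget in which the best
law for $u'=\lambda u$ can be identified: it is truncated exponential with
rate $4\lambda/3$. In later work \cite{regime} the same author treats a
different, minimax, problem, in which the loss level is prescribed instead
of the budget and the optimal rate is $\lambda$.

Our subject is the main result of \cite{turinici}, namely Propositions 1
and 2 there. The only earlier proof we know is the original one. It uses
H\"older's inequality to find the residual with the smallest final error,
then the Cauchy--Schwarz inequality to find, for each sampling law, the
residual with the smallest loss, and finally asks when the two agree. The
model and the statements below are those of \cite{turinici}. The proof is
simpler in three respects:
\begin{itemize}
\item the loss is never minimized for a general sampling law, because one
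comparison excludes all the non-optimal laws;
\item one elementary lemma replaces both integral inequalities and their
equality cases, and gives the lower bound, sufficiency and necessity;
\item densities that vanish on part of $[0,T]$, for which the
Cauchy--Schwarz bound is not attained, need no separate argument.
\end{itemize}

The ingredients have classical origins. The lemma is a case of the power
mean inequality \cite{hlp}, and we prove it by the usual tangent line
argument. The comparison averages two allocations of effort, in the manner
of T.~Hesterberg's defensive mixtures in importance sampling
\cite{hesterberg}. Our contribution is to observe that this comparison
reduces the optimality of the sampling law to the lemma already needed for
the lower bound.

Section~\ref{sec:theory} contains the model and the proof, and
section~\ref{sec:discussion} some closing comments. The appendix treats the
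time-integrated error.

\section{Theoretical setting and results}\label{sec:theory}

Fix $T>0$ and $\lambda\in\R$, and let $u$ solve $u'=\lambda u$, $u(0)=u_0$.
An approximation $\Ucal$ with $\Ucal(0)=u_0$ is determined by its
\emph{residual} $w=\Ucal'-\lambda\Ucal$. As in \cite{turinici}, the network
is regarded as expressive enough for the optimization to be carried out over
$w$. We allow any real $w\in L^1(0,T)$; see remark~\ref{rem:class} for
smaller classes. Equalities between functions are understood almost
everywhere.

Put $k(t)=e^{\lambda(T-t)}$. Since $\big(k\,(\Ucal-u)\big)'=kw$, the
\emph{final error} is
\begin{equation}\label{eq:error}
|\Ucal(T)-u(T)|=\left|\int_0^T k(t)w(t)\,dt\right|.
\end{equation}
When time is sampled with a probability density $\rho$ on $[0,T]$, the
\emph{loss} is
\begin{equation}
L_\rho(w)=\int_0^T w(t)^2\rho(t)\,dt .
\end{equation}
For $r\in\R$, the truncated exponential law $\truncexp^{0,T,r}$ is the law
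on $[0,T]$ whose density is proportional to $e^{-rt}$.

\subsection{Model for the computational budget}

In the model of \cite{turinici}, reaching the residual $w(t)$ takes an
effort $w(t)^{-2}$, with $0^{-2}=+\infty$. Given a budget $B>0$, we call $w$
\emph{admissible} if its total cost satisfies
\begin{equation}\label{eq:budget}
\int_0^T w(t)^{-2}\,dt\le B .
\end{equation}
Training is described by the following hypothesis, also from
\cite{turinici}.
\begin{quote}
{\bf (H Opt)} Training returns an admissible residual of minimal loss. Among
residuals with the same cost and loss, it returns one with the largest
error.
\end{quote}

\subsection{Step 1: the smallest final error}

Define
\[
A=\int_0^T k^{2/3}dt,\qquad w_*=\sqrt{A/B}\;k^{-1/3},\qquad
\av{f}=\frac1A\int_0^T f\,k^{2/3}dt .
\]
Thus $\av{\cdot}$ is the average with respect to a positive probability
density. We describe a residual $w$ by the ratio $x=|w|/w_*$, and the
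density $\rho$ by
\[
g=\frac{\rho\,k^{-4/3}}{\av{\rho\,k^{-4/3}}},\qquad
\text{so that } g\ge0 \text{ and } \av g=1 .
\]
The denominator and $L_\rho(w_*)$ are finite and positive because $k$ is
continuous and positive on $[0,T]$. Substituting $|w|=xw_*$ and writing
$E_*=A^{3/2}B^{-1/2}$ gives
\begin{equation}\label{eq:units}
\int_0^T\! w^{-2}dt=B\av{x^{-2}},\quad
\int_0^T\! k|w|\,dt=E_*\av{x},\quad
L_\rho(w)=L_\rho(w_*)\av{gx^2}.
\end{equation}
In particular $w$ is admissible exactly when $\av{x^{-2}}\le1$, and $w_*$ is
admissible.

\begin{lemma}\label{lem}
Let $x:[0,T]\to[0,\infty)$ be measurable with $\av{x^{-2}}\le1$. Then either
$x=1$, or both $\av{x}>1$ and $\av{x^2}>1$.
\end{lemma}
\noindent{\bf Proof.} Almost everywhere we have $x>0$ and
\begin{equation}\label{eq:chain}
x^2-1\;\ge\;2(x-1)\;\ge\;1-x^{-2},
\end{equation}
since the two differences are $(x-1)^2$ and $(x-1)^2(2x+1)/x^2$. Both are
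positive where $x\ne1$. Take averages and use $\av{1-x^{-2}}\ge0$. \qed

\begin{proposition}\label{prop:bound}
Under {\bf (H Opt)} the final error is at least
\begin{equation}
E_*=\frac{1}{B^{1/2}}
\left(\frac{3(e^{2\lambda T/3}-1)}{2\lambda}\right)^{3/2},
\end{equation}
read as $T^{3/2}B^{-1/2}$ if $\lambda=0$. Equality holds if and only if the
trained residual satisfies $|w|=w_*$. This is the case whenever $w$ is
proportional to $e^{-\lambda(T-t)/3}$.
\end{proposition}
\noindent{\bf Proof.} The residuals $w$ and $|w|$ have the same cost and
loss. By (H Opt) and \eqref{eq:error}, the final error is therefore
$\int_0^Tk|w|\,dt=E_*\av x$. By lemma~\ref{lem} it exceeds $E_*$ unless
$x=1$. If $w$ is proportional to $e^{-\lambda(T-t)/3}$, then $x$ is
constant; admissibility gives $x\ge1$, and $L_\rho(w)\le L_\rho(w_*)$ gives
$x\le1$. \qed

\subsection{Step 2: the optimal sampling law}

\begin{proposition}\label{prop:law}
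Let $\rho$ be any probability density on $[0,T]$. Under {\bf (H Opt)} the
final error equals $E_*$ if and only if $\rho$ is the density of
$\truncexp^{0,T,4\lambda/3}$.
\end{proposition}
\noindent{\bf Proof.} The density of $\truncexp^{0,T,4\lambda/3}$ is
proportional to $k^{4/3}$, so the condition on $\rho$ means $g=1$.

If $g=1$, the loss is a positive multiple of $\av{x^2}$. By lemma~\ref{lem}
its minimum over admissible residuals is attained, exactly at $x=1$. The
final error is then $E_*$.

Conversely, if the final error is $E_*$, then $x=1$ minimizes the loss, by
proposition~\ref{prop:bound}. Compare it with
\[
y=\sqrt{\frac{2}{1+g}},\qquad\text{for which}\qquad
y^{-2}=\frac{1+g}{2},\qquad gy^2=2-y^2 .
\]
Since $0<y\le\sqrt2$ and $\av{y^{-2}}=1$, the function $yw_*$ is an
admissible residual. Hence
\[
1=\av g\le\av{gy^2}=2-\av{y^2}.
\]
So $\av{y^2}\le1$, and lemma~\ref{lem} forces $y=1$, that is, $g=1$. \qed

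\medskip
This completes the proof of the main result.

\begin{remark}
The residual $yw_*$ leaves half of the budget allocated as in $w_*$ and
spends the other half in proportion to the local loss $\rho w_*^2$. This
lowers the loss by the fraction $\frac12\av{(1-g)^2/(1+g)}$, which is half
the triangular discrimination of information theory \cite{topsoe}.
\end{remark}

\begin{remark}\label{rem:class}
Besides the trained residual $w$, the proofs use only $|w|$, $w_*$ and
$yw_*$. Both propositions thus hold when training is restricted to any class
containing these functions. Examples are the residuals bounded by a fixed
$M\ge\sqrt2\max w_*$ and, if $\rho$ is continuous, the continuous residuals.
\end{remark}

\subsection{Remarks on more general settings}

Two extensions are announced in remarks of \cite{turinici}. The same
comparison proves both.

\paragraph{Time-dependent coefficient.}
For $\lambda\in L^1(0,T)$, formula \eqref{eq:error} holds with
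$k(t)=\exp\int_t^T\lambda(s)\,ds$. This kernel is continuous and positive,
so the proofs are unchanged. The smallest error is $A^{3/2}B^{-1/2}$, and it
is reached exactly when $\rho(t)$ is proportional to
$\exp\big(-\frac43\int_0^t\lambda(s)\,ds\big)$.

\paragraph{Exponentially convergent training.}
Let $\lambda$ be constant and replace \eqref{eq:budget} by
$-\int_0^T\ln(w^2)\,dt\le B$. Let $\av\cdot$ now be the uniform average on
$[0,T]$, and set
\[
c=e^{\lambda T/2-B/(2T)},\qquad w_*=c/k,\qquad E_*=cT,\qquad
g=\rho k^{-2}/\av{\rho k^{-2}} .
\]
The last two identities in \eqref{eq:units} still hold. The cost is
$B-T\av{\ln x^2}$, so admissibility means $\av{\ln x^2}\ge0$. From
$\ln z\le z-1$ we get
\[
2(x-1)\;\ge\;\ln x^2\;\ge\;1-x^{-2},
\]
strictly where $x\ne1$. The left inequality, with the first one in
\eqref{eq:chain}, proves lemma~\ref{lem} for the new constraint. The right
inequality, applied to $y$, shows that $yw_*$ is still admissible. Both
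proofs therefore apply. The smallest error is $cT$, and it is reached
exactly for the law $\truncexp^{0,T,2\lambda}$. The optimal law is again
truncated exponential, but with a different rate.

\section{Discussion and conclusion}\label{sec:discussion}

Once residuals are measured in units of $w_*$, the theorem of
\cite{turinici} rests on the single fact stated in lemma~\ref{lem}. For the
lower bound, this is an elementary form of the original H\"older argument.
The structural gain is in the second step, where the identity $gy^2=2-y^2$
lets the same lemma take the place of a second optimization problem.

The scope of the theorem is unchanged. The cost \eqref{eq:budget} and the
hypothesis (H Opt) are modelling assumptions, and we have not derived them
for any particular optimizer. Numerical experiments on the choice of the
sampling rate can be found in \cite{turinici,regime}.

\appendix
\section{Appendix: the time-integrated error}

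We also recover Proposition 3 of \cite{turinici}, for constant $\lambda$ and
the budget \eqref{eq:budget}.

\begin{proposition}
Let the error be measured by $\int_0^T|\Ucal-u|\,dt$, including in
{\bf (H Opt)}, and redefine $k(t)=\int_t^Te^{\lambda(s-t)}ds$. Under
{\bf (H Opt)} the error is at least
$E_*=B^{-1/2}\big(\int_0^Tk^{2/3}dt\big)^{3/2}$. Equality holds if and only
if $\rho$ is proportional to $k^{4/3}$, that is, to
$|e^{-\lambda t}-e^{-\lambda T}|^{4/3}$ for $\lambda\ne0$ and to
$(T-t)^{4/3}$ for $\lambda=0$.
\end{proposition}
\noindent{\bf Proof.} We have
$(\Ucal-u)(s)=\int_0^se^{\lambda(s-t)}w(t)\,dt$. Exchanging the integrals
gives $\int_0^T|\Ucal-u|\,ds\le\int_0^Tk|w|\,dt$, with equality when
$w\ge0$. Under (H Opt) the error is thus again $\int_0^Tk|w|\,dt$. The new
kernel is continuous, positive on $[0,T)$, and equivalent to $T-t$ near $T$,
so $w_*$ is integrable. By lemma~\ref{lem} the error is at least $E_*$, with
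equality exactly when $|w|=w_*$.

If $L_\rho(w_*)<\infty$, then $g$ is well defined and the proof of
proposition~\ref{prop:law} applies. If $L_\rho(w_*)=\infty$, both sides of
the equivalence fail. Indeed $\rho$ is not proportional to $k^{4/3}$, since
that would make this loss finite, and $|w|\ne w_*$, since the admissible
constant residual $\sqrt{T/B}$ has finite loss. \qed

\end{document}
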